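# Sharp stability times for the damped second order denoising flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the damped flow of Baravdish, Svensson, Gulliksson and Zhang, a telegraph equation whose $p$-Laplace diffusivity is computed after Gaussian presmoothing with variance $\sigma$. For $1\le p<2$, on bounded Lipschitz domains in dimension $N=2,3$, we determine how long large data remain stable in $L^2$, up to an arbitrarily small power. The time scales with exponent $-1/2$ in the $H^1$ norm of the datum and $-2/3$ in its $L^2$ norm. Slightly later, suitable smooth data are amplified by any prescribed power. This gives the sharp coupling between $\sigma$ and the noise level $\delta$. For a planar Lipschitz image, a stopping time of order $\delta$ and $\sigma=\delta^\beta$, the worst error up to the stopping time is $O(\delta)$ if $\beta<10/7$, and exceeds every power of $1/\delta$ if $\beta>10/7$. Finally, for a generic image in $H^s$, $1\le s<1+N/2$, the solutions are unbounded in $L^2$ as $\sigma\to0$ on every initial time interval.

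*Keywords:* image denoising; telegraph-diffusion; $p$-Laplace; regularization; parametric resonance; nonlocal-to-local limit.

*Math Subject Classification:* 35L72, 35B35, 35B25, 94A08

## 1. Introduction.

A denoising method should not make the noise much larger. For nonlinear diffusion filters this is automatic, because they do not increase the $L^2$ norm. This applies to the model of Perona & Malik (1990). It also applies to the well-posed variant of Catté et al. (1992), which evaluates the diffusivity on a Gaussian blur of the image.

Second order flows have been proposed to improve edge preservation and reduce the number of iterations (Ratner & Zeevi, 2011; Cao et al., 2010). Baravdish et al. (2019) introduced the damped flow

$$
\begin{cases}
u_{tt}+\eta u_t=\operatorname{div}\big((\varepsilon+|\nabla G_\sigma*u|^2)^{\frac{p-2}{2}}\nabla u\big)&\text{in }\Omega,\\
u(0)=u_0,\quad u_t(0)=0&\text{in }\Omega,\\
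\partial_nu=0&\text{on }\partial\Omega,
\end{cases}\tag{1.1}
$$

where $G_\sigma(x)=(2\pi\sigma)^{-N/2}e^{-|x|^2/2\sigma}$. They regard $\varepsilon$ and $\sigma$ as small numbers that regularize the damped $p$-Laplace wave equation. They obtain local solutions for $u_0\in H^2$, with a time proportional to $\|u_0\|_{H^1}^{-2/3}$. Assuming global existence, they also derive the error rate $\delta^{\min(1,\gamma)}$ at noise level $\delta$ for the a priori stopping time

$$T(\delta)=C_1\ln(1+C_2\delta^\gamma).\tag{1.2}$$

Existence results for related models are given by Majee et al. (2019), Majee et al. (2024) and Kumar & Ray (2026), always with a fixed kernel.

We ask how far the time interval of the a priori estimate can be extended, and how small $\sigma$ may be. Let $1\le p<2$. For an image with $\|\nabla\bar u\|_{L^r}\le R$, $r\ge2$, and noise of $L^2$ norm at most $\delta$, the answer involves three times:

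$$
\tau=\varepsilon^{\frac{2-p}{4}}\sigma^{\frac12},\qquad
T_1=\varepsilon^{\frac{3-p}{4}}\sigma^{\frac12+\frac{N}{4r}}R^{-\frac12},\qquad
T_0=\varepsilon^{\frac{10-3p}{12}}\sigma^{\frac{N+5}{6}}\delta^{-\frac23}.
$$

The flow is stable up to the smallest of them, apart from a constant and a logarithm (Theorem 3.2). In particular, for large data the exponent $-2/3$ of the $H^1$ norm improves to $-1/2$. When $T_0$ or $T_1$ is much smaller than $\tau$, and $\Omega$ contains a ball of radius $2\sqrt\sigma$, that time cannot be improved by any power. This remains so even if one asks only for a polynomial bound on the solution (Theorem 4.4).

These bounds give the critical exponent $\beta$ for the rule (1.2) with $\sigma\asymp\delta^\beta$ (Theorems 5.1 and 5.2). The examples also show that the limit $\sigma\to0$ fails for generic data in $H^s$, $1\le s<1+N/2$ (Theorem 5.3). This range contains $H^2$ when $N=3$, but not when $N=2$.

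The closest negative results known to us concern scalar nonlocal conservation laws. There Zumbrun (1999) justified the local limit for smooth solutions and even kernels, and Colombo et al. (2019) showed that it fails in general. Those equations retain a uniform $L^1$ bound.

Our examples use parametric resonance, as in the work of Colombini et al. (1979) on prescribed wave speeds. Here the solution must generate the oscillating speed itself. A different self-generated mechanism for forced Kirchhoff equations appears in Ghisi & Gobbino (2026). We also use high order approximate solutions in the manner of Grenier (2000), and a Baire argument as in Ghisi & Gobbino (2019).

Section 2 rescales the model and collects energy estimates. Section 3 proves stability, and Section 4 constructs the examples. Section 5 treats the stopping rule and the limit $\sigma\to0$. Section 6 concludes.

## 2. Well-posedness of the model: Scaling and energy estimates.

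Throughout, $\Omega\subset\mathbf R^N$, $N=2,3$, is a bounded Lipschitz domain, $1\le p<2$, $\eta>0$ and $\varepsilon,\sigma\in(0,1]$. Functions are extended by zero before convolution. We write $\|\cdot\|$ for the $L^2$ norm and $B_l$ for the ball of radius $l$ about the origin.

**Definition 2.1.** A solution on $[0,T]$ is a function in $C([0,T];H^1)\cap C^1([0,T];L^2)$ that takes the initial values and satisfies the weak form of the equation for all test functions in $H^1$.

Fix $x_0\in\Omega$ and put

$$u(x,t)=\sqrt{\varepsilon\sigma}\;U\Big(\frac{x-x_0}{\sqrt\sigma},\frac t\tau\Big).\tag{2.1}$$

On $D=\sigma^{-1/2}(\Omega-x_0)$ the equation becomes

$$U_{tt}+\nu U_t=\operatorname{div}(a\nabla U),\qquad a=g(W),\qquad W=\nabla G*U,\tag{2.2}$$

where $G=G_1$, $\nu=\eta\tau\le\eta$ and $g(W)=(1+|W|^2)^{(p-2)/2}$. All derivatives of $g$ are bounded, and

$$|\nabla g(W)|\le\min\{\tfrac12g(W),\,(1+|W|^2)^{-1/2}\}.\tag{2.3}$$

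An $L^2$ norm $\delta$ of a function and an $L^r$ norm $R$ of a gradient become, respectively,

$$M_0=\varepsilon^{-1/2}\sigma^{-(N+2)/4}\delta,\qquad M_1=\varepsilon^{-1/2}\sigma^{-N/(2r)}R.\tag{2.4}$$

Thus $T_0=\tau M_0^{-2/3}$ and $T_1=\tau M_1^{-1/2}$.

Suppose first that $a\in C^1([0,T];C(\overline D))$ is given, with $0<a\le1$. The linear Neumann problem $w_{tt}+\nu w_t=\operatorname{div}(a\nabla w)$ is then well posed in $H^1\times L^2$ (Lions & Magenes, 1972, Chapter 3, Section 8). We call the solution with data $(f,0)$ the *wave generated by $f$*. Its flux

$$q(t)=\int_0^te^{-\nu(t-t')}a\nabla w\,dt'$$

satisfies

$$\int_Dw_t\psi=-\int_Dq\cdot\nabla\psi\qquad(\psi\in H^1(D)).\tag{2.5}$$

**Lemma 2.2.** *Let $|a_t|\le\Gamma a$, and let $w$ be the wave generated by $f\in H^1(D)$. For $k\ge0$ and $x\in\mathbf R^N$,*

$$\int_De^{-k|y-x|}(w_t^2+a|\nabla w|^2)\,dy\le e^{(k+\Gamma)t}\int_De^{-k|y-x|}|\nabla f|^2dy,\tag{2.6}$$

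$$\|w(t)\|^2+\|q(t)\|^2\le e^{\Gamma t}\|f\|^2.\tag{2.7}$$

*In (2.6), the bound on $a_t$ is needed only where $\nabla w\neq0$. Waves travel with speed at most $1$. The solution with zero data and source $F$ has $L^2$ norm at most $t^2e^{\Gamma t}\sup\|F\|$.*

*Proof.* Let $\chi=e^{-k|y-x|}$. The energy identity, justified as usual by mollification in time, gives

$$\frac d{dt}\int\chi(w_t^2+a|\nabla w|^2)=\int\big(\chi a_t|\nabla w|^2-2\nu\chi w_t^2-2aw_t\nabla w\cdot\nabla\chi\big).$$

Since $|\nabla\chi|\le k\chi$ and $a\le1$, we obtain (2.6). Letting $k\to\infty$ gives the propagation speed. The identity with $k=0$ and a source gives the last assertion. Finally, (2.5) implies

$$\frac d{dt}\int\Big(w^2+\frac{|q|^2}a\Big)=-\int\Big(2\nu+\frac{a_t}a\Big)\frac{|q|^2}{a},$$

which proves (2.7). ∎

**Lemma 2.3.** *Every datum in $H^1(D)$ has a unique maximal solution of (2.2), defined on $[0,T_{\max})$. If $T_{\max}<\infty$, then $W_t$ is unbounded. For $t<T_{\max}$, all nearby data in $H^1$ have solutions on $[0,t]$, and $U(t)\in L^2$ depends continuously on the datum.*

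*Proof.* For $v\in\mathcal X=C([0,T];L^2)\cap C^1([0,T];(H^1)^*)$, put $a[v]=g(\nabla G*v)$. Then

$$|\partial_ta[v]|\le C\|v_t\|_{(H^1)^*}\,a[v],\qquad \|a[v]-a[\tilde v]\|_\infty\le C\|v-\tilde v\|.$$

Let $w,\tilde w$ solve the linear problems with coefficients $a[v],a[\tilde v]$ and the same initial velocity. The computation for (2.7), now with the extra term $(a[v]-a[\tilde v])\nabla\tilde w$ in the equation for the flux, gives

$$\|w-\tilde w\|+\|w_t-\tilde w_t\|_{(H^1)^*}\le C\|w(0)-\tilde w(0)\|+C\int_0^t\|v-\tilde v\|\,\|\nabla\tilde w\|\,dt'.$$

The constant is uniform for bounded $T$ and bounded $v\in\mathcal X$. Together with the energy estimate, this makes $v\mapsto w$ a contraction of a ball of $\mathcal X$. The time needed depends only on $D$ and the $H^1\times L^2$ norm of the data.

That norm stays bounded while $W_t$ is bounded, by (2.3) and (2.6). This gives the continuation criterion. The difference estimate, Grönwall's lemma and the criterion give uniqueness and the last assertion. ∎

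## 3. Stability of the damped flow.

To control $W_t$ by the $L^2$ norm of the noise, we must move a derivative onto $a$. This derivative can be very large, but on each unit segment it is large only near logarithmically many points. The next lemma exploits this through the classical device of removing neighbourhoods of the zeros of a polynomial.

**Lemma 3.1.** *Let $U$ solve (2.2) on $[0,T']$, where $T'\le T\le1$, and put $d=\log(3+\|U(0)\|)$. Let $Y$ be a wave for the coefficient $a$, with flux $q$. Suppose that on $[0,T']$*

$$\|W(t)-W(0)\|_{C^1(\mathbf R^N)}\le1,\qquad \|Y(t)\|,\ \|q(t)\|\le M.$$

*Then, for every coordinate cube $Q$ of side $2$, every $\phi\in C_c^1(Q)$ and every $j$,*

$$\Big|\int_Dq_j(t)\phi\Big|\le C(\Omega)\,d\,T^{1/2}M\,\|\phi\|_{C^1}.$$

*Proof.* Assume $\|\phi\|_{C^1}=1$. Let $\pi(l)=\min\{1,(l/T-1)_+\}$ and $\tilde\phi=\phi\,\pi(\operatorname{dist}(\cdot,D^c))$. Since $\Omega$ is Lipschitz, the part of $Q\cap D$ within distance $2T$ of $\partial D$ has measure at most $CT$, uniformly in $\sigma$. Hence

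$$\|\phi-\tilde\phi\|_{L^2(D)}\le CT^{1/2},\qquad\|\nabla\tilde\phi\|\le CT^{-1/2},$$

and it suffices to estimate $\int q_j\tilde\phi$.

The function $W(0)$ is entire. It is bounded by $C\|U(0)\|$ on the complex polydisc of radius $4$ about the centre of $Q$. By Cauchy's estimates, a Taylor polynomial $P=(P_1,\dots,P_N)$ of degree at most $Cd$ approximates it to within $1$ in $C^1(Q)$. Thus $\|W(t)-P\|_{C^1(Q)}\le2$, and (2.3) gives

$$|\partial_ja|\le C\Big(1+\sum_{l=1}^N\frac{|\partial_jP_l|}{|P_l+\mathrm i|}\Big)\quad\text{on }Q.$$

Fix a line $\ell$ parallel to $e_j$. On $\ell$, the polynomials $P_l+\mathrm i$ have at most $Cd$ complex zeros in total. Let $\xi_k$ be their real parts. The formula for the logarithmic derivative gives

$$|\partial_ja|\le C\Big(1+\sum_k|y_j-\xi_k|^{-1}\Big)\quad\text{on }\ell\cap Q,$$

for all $t\le T'$. Put $\chi=\pi(\min_k|y_j-\xi_k|)$, or $\chi=1$ if there are no zeros. Then

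$$\|1-\chi\|_{L^2(\ell)}\le C(dT)^{1/2},\qquad\|\partial_j(a\chi)\|_{L^2(\ell\cap Q)}\le Cd\,T^{-1/2}.$$

For almost every $\ell$, integration by parts gives

$$\int_\ell q_j\tilde\phi=\int_\ell q_j(1-\chi)\tilde\phi-\int_0^te^{-\nu(t-t')}\int_\ell Y\,\partial_j(a\chi\tilde\phi)\,dt'.$$

The absolute value is at most

$$C(dT)^{1/2}\|q(t)\|_{L^2(\ell)}+\int_0^t\|Y\|_{L^2(\ell)}\big(Cd\,T^{-1/2}+\|\partial_j\tilde\phi\|_{L^2(\ell)}\big)dt'.$$

Integrate this bound over the lines meeting $Q$ and apply the Cauchy–Schwarz inequality. ∎

**Theorem 3.2.** (Stability) *Let $2\le r\le\infty$, $\bar u\in W^{1,r}(\Omega)$ and $u_0\in H^1(\Omega)$, with $\|\nabla\bar u\|_{L^r}\le R$ and $\|u_0-\bar u\|\le\delta$. Put $d=\log(3+\varepsilon^{-1/2}\sigma^{-(N+2)/4}\|u_0\|)$. There is $c=c(\Omega)>0$ such that the solution of (1.1) exists for*

$$0\le t\le c\,\tau\min\{1,\ M_1^{-1/2},\ (dM_0)^{-2/3}\}.$$

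*On this interval,*

$$\|u(t)-\bar u\|\le2\delta+2\varepsilon^{\frac{p-2}4}\,t\,\|\nabla\bar u\|.\tag{3.1}$$

*Proof.* We use the variables (2.1) and set $T=c\min\{1,M_1^{-1/2},(dM_0)^{-2/3}\}$. Consider an interval $[0,T']\subset[0,T]$ on which the solution exists and

$$\|W_t\|_{C^1(\mathbf R^N)}\le1/T.\tag{3.2}$$

There Lemma 2.2 applies with $\Gamma=1/(2T)$. Write $U=V+Y$, where $V$ and $Y$ are the waves generated by the rescaled image $\bar U$ and by the rescaled noise.

The components of $W_t(x)$ and $\nabla W_t(x)$ have the form $\int U_t\psi$, with $\psi=\partial^\alpha G(x-\cdot)$ and $|\alpha|\le2$. By (2.6) with $k=1$ and Hölder's inequality,

$$\int e^{-|y-x|}a|\nabla V|^2dy\le CM_1^2.$$

Hence (2.5) gives $|\int V_t\psi|\le CTM_1$.

By (2.7), Lemma 3.1 applies to $Y$ with $M=2M_0$. A lattice partition of unity splits each $\partial_j\psi$ into pieces supported in cubes of side $2$. The sum of their $C^1$ norms is bounded independently of $x$. Hence $|\int Y_t\psi|\le Cd\,T^{1/2}M_0$. For small $c$ we conclude that

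$$\|W_t\|_{C^1}\le C\big(TM_1+d\,T^{1/2}M_0\big)\le1/(2T).$$

Since $W_t(0)=0$, continuity and Lemma 2.3 show that the solution exists on $[0,T]$ and satisfies (3.2) there. Finally, $\|Y\|\le2M_0$ and $\|V_t\|\le2\|\nabla\bar U\|$. Undoing the scaling gives (3.1). ∎

## 4. Noise amplification by the damped flow.

The unstable datum has three parts. The first makes $W$ nearly vanish on a piece of a hyperplane, so that $a$ has a thin ridge. The second is a large pattern under the ridge, which the Gaussian hardly sees. It makes the ridge oscillate much faster than waves can cross it. The third is a tiny wave packet in resonance with this oscillation.

**Lemma 4.1.** (The oscillator) *For each integer $m_0\ge1$ there is $\varphi\in C_c^\infty(\mathbf R)$, with vanishing moments of all orders below $m_0$, such that the following holds for*

$$\Pi(z)=-\int_{\mathbf R}g((y+z)e_1)\,\varphi(y)\,dy.$$

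*The solution of $\zeta''+\Pi'(\zeta)=0$, $\zeta(0)=\zeta'(0)=0$, is periodic and nonconstant. Moreover, there are $c,C>0$ with this property. If $L\ge1$, $\iota L\le c$, $z(0)=z'(0)=0$ and $|z''+\Pi'(z)|\le\iota$ on $[0,L']\subset[0,L]$, then*

$$|z-\zeta|+|z'-\zeta'|\le C\iota L^2\quad\text{on }[0,L'].$$

*Proof.* Since $p<2$, the function $g(ye_1)$ is not a polynomial. So we can take $\varphi$ to be the $m_0$-th derivative of a test function, with $\Pi(0)<0$. The function $\Pi$ is smooth and tends to zero at infinity.

By Sard's theorem, $\Pi$ has a regular value $E\in(\Pi(0),0)$. A component $(z_-,z_+)$ of $\{\Pi<E\}$ is bounded and has $\Pi'(z_\pm)\ne0$. It therefore carries a periodic orbit. Translate $\varphi$ so that $z_-=0$.

Near this orbit, use the energy and an angle as smooth coordinates. The unperturbed flow fixes the energy and turns the angle at a rate that depends smoothly on the energy. The perturbation adds $O(\iota)$ to both equations. So the energy changes by $O(\iota L)$, and the error in the angle is $O(\iota L^2)$. ∎

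Let $S$ be the period of $\zeta$, and put $b(s)=g(\zeta(s)e_1)$. This function is smooth, positive, even, $S$-periodic and nonconstant. Let $\Phi_k(s,s')$ be the propagator of Hill's equation

$$c''+k^2b(s)c=0,\tag{4.1}$$

and let $c_k$ be the solution with $c_k(0)=1$, $c_k'(0)=0$.

We use the theorem of Borg (1946): *if $Q$ is real, smooth and periodic, and the spectrum of $-\partial^2+Q$ on $L^2(\mathbf R)$ is a half-line, then $Q$ is constant.* See Magnus & Winkler (1966) for this and for Floquet theory.

**Lemma 4.2.** (The resonance) *There is $\mu>0$ with the following property. For every $\iota>0$ there is a compact interval $I\subset(0,\infty)$ of positive length such that, for $k\in I$, $j\ge0$, $s\ge s'$ and $L\in S\mathbf N$,*

$$|\partial_k^j\Phi_k(s,s')|\le C_je^{(\mu+\iota)(s-s')},\qquad|c_k(L)|\ge\tfrac12e^{(\mu-\iota)L}.$$

*Proof.* The substitution $d\varsigma=b^{1/2}ds$, $\psi=b^{1/4}c$ turns (4.1) into

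$$-\psi_{\varsigma\varsigma}+Q\psi=k^2\psi,\qquad Q=b^{-1/4}(b^{1/4})_{\varsigma\varsigma}.$$

The operator on the left is nonnegative, because it annihilates the positive function $b^{1/4}$. If $Q$ were constant, this positive periodic function would be constant, which it is not. By Borg's theorem, some $k_0^2>0$ lies in a spectral gap. The Floquet multipliers at $k_0$ are then real, with moduli $e^{\pm\mu S}$ and $\mu>0$.

It follows that $|\Phi_{k_0}(s,s')|\le Ce^{\mu(s-s')}$. Grönwall's lemma gives the exponent $\mu+\iota$ for complex $k$ near $k_0$. Cauchy's estimates give the bounds on the derivatives.

Since $b$ is even, $\Phi_k(L,0)$ is conjugated to its inverse by $\operatorname{diag}(1,-1)$. Its determinant is $1$, so its diagonal entries agree. Hence $c_k(L)=\frac12(\Lambda_k^{L/S}+\Lambda_k^{-L/S})$, where $\Lambda_k$ is the multiplier of larger modulus. Continuity of $\Lambda_k$ completes the proof. ∎

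**Proposition 4.3.** *Fix $0<\kappa\le1/2$ and $K\ge1$. Let $T>0$ be sufficiently small in terms of $\kappa,K,N,p,\eta$, and let*

$$\lambda=T^{-\kappa},\qquad\lambda T\le\rho\le1/\lambda.$$

*Assume $B_2\subset D$. Let $\bar U\in W^{1,\infty}(D)$ either vanish identically or satisfy*

$$B_\lambda\subset D,\qquad\bar U\text{ is constant on }B_\lambda,\qquad|\bar U|\le T^{-K},\qquad|\nabla\bar U|\le T^{-1}.\tag{4.2}$$

*Then there is $f\in C_c^\infty(B_1)$ with*

$$\|f\|\le\lambda^2T^{-2}\rho^{1/2},\qquad\|f\|_{C^3}\le\lambda^3T^{-2}\rho^{-3},\tag{4.3}$$

*such that the solution of (2.2) with data $(\bar U+f,0)$ exists on $[0,T]$ and satisfies $\|U(T)-\bar U\|\ge T^{-K}$.*

*Proof.* All constants below depend only on $\kappa,K,N,p,\eta$.

**Step 1. The datum.** Fix an integer $m_0\ge3/\kappa$. Take $\varphi,\zeta,\mu$ from Lemmas 4.1 and 4.2, and take the interval $I$ for $\iota=\kappa\mu/(8K+64)$. Let $L$ be the least multiple of $S$ with $e^{\mu L}\ge T^{-K-8}$, and put $\omega=L/T$. Then

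$$1\le L=O(\log(1/T)),\qquad e^{\iota L}=O(\lambda^{1/8}),\qquad\omega\rho\ge L\lambda.\tag{4.4}$$

The derivatives $\partial^\alpha G$ are linearly independent on $B_1$. We can therefore choose $\Psi\in C_c^\infty(B_1)$ so that $G*\Psi$ has any prescribed finite jet at $0$. We arrange

$$\nabla G*\Psi=x_1e_1+O(|x|^{m_0}).$$

Fix $\chi\in C_c^\infty(\mathbf R^{N-1})$ with $\int\chi=1$, and $\theta\in C_c^\infty(B_1)$ with $\theta=1$ on $B_{1/2}$. Fix a real Schwartz function $v\ne0$ whose Fourier transform is supported in $\{|\xi|\in I\}$. Writing $x=(x_1,x')$, define $f=f_1+f_2+f_3$ by

$$f_1=\frac\Psi\rho,\qquad f_2=\frac{\omega^2\lambda^{N-1}}{G(0)}\,\varphi\Big(\frac{x_1}\rho\Big)\chi(\lambda x'),\qquad f_3=T^3\theta(x)v(\omega x).$$

The bounds (4.3) follow directly, with $f_2$ as the dominant term.

Fix any $m$. The vanishing moments give $\nabla G*f_2=O(\omega^2\rho^{m_0+1})=O(\lambda^{-1})$ in $C^m$. Also $\nabla G*f_3=O(T^3)$ in $C^m$, and (4.2) gives $\nabla G*\bar U=O(T^{-K}e^{-\lambda^2/4})$ in $C^m(B_2)$. Therefore

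$$W(0)=\rho^{-1}\nabla G*\Psi+O(\lambda^{-1})\quad\text{in }C^m(B_2).\tag{4.5}$$

**Step 2. The bootstrap assumption.** From now on we use the time $s=\omega t\in[0,L]$. Put

$$\tilde\nu=\nu/\omega=O(T),\qquad Z=W-W(0),\qquad z(s)=Z(0,s),\qquad h=-\frac{\nabla\partial_1G}{G(0)}.$$

Note that $h(0)=e_1$. Let $C_0=1+\sup|h|\sup|\zeta'|$. By (4.4), we can fix an integer $n$ such that, for all small $T$,

$$\lambda^{-n/3}L^2e^{(C_0+\mu+\iota)L}T^{-4}\le1.\tag{4.6}$$

Set $m=2n+2$. Suppose that the solution exists on $[0,L']\subset[0,L]$ and satisfies there

$$\|Z-\zeta h\|_{C^m(\mathbf R^N)}+\|Z_s-\zeta'h\|_{C^m(\mathbf R^N)}\le\lambda^{-1/2}.\tag{4.7}$$

We shall improve the right-hand side to $O(L^6/\lambda)$. From (2.3), (4.5) and (4.7),

$$|a_s|\le C_0a\ \text{ on }D,\qquad|\partial^\alpha a|\le C\rho^{-|\alpha|}\ \text{ on }B_2\quad(|\alpha|\le m).\tag{4.8}$$

For $|x|=O(1/\lambda)$, and in particular on $\operatorname{supp}f_2$,

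$$a(x,s)=g\big(x_1e_1/\rho+z(s)\big)+O(\lambda^{-1}).\tag{4.9}$$

Write $U=U_0+U_1+U_2+U_3$, where the summands are the waves generated by $\bar U,f_1,f_2,f_3$ for the actual coefficient $a$. The last three have compact support in $B_2$. Testing the equation with $\nabla G(x-\cdot)$ gives

$$Z_{ss}+\tilde\nu Z_s=\sum_{i=0}^3\mathcal F[U_i],\qquad\mathcal F[w](x)=\omega^{-2}\int_D\nabla^2G(x-y)\,a\nabla w\,dy.\tag{4.10}$$

If $w$ has compact support in $B_2$, integration by parts and (4.8) give

$$\|\mathcal F[w]\|_{C^m}\le C\omega^{-2}\rho^{-1}\|w\|_{L^1}.\tag{4.11}$$

We call $w_{ss}+\tilde\nu w_s-\omega^{-2}\operatorname{div}(a\nabla w)$ the residual of $w$. Suppose $w$ is smooth in $x$, is supported in $B_1$ and has the same initial data as $U_i$. Suppose also that its residual is $O(\lambda^{-n/3}e^{(\mu+\iota)L}T^{-4})$. Then Lemma 2.2 and (4.6) give

$$\|U_i-w\|=O(1).\tag{4.12}$$

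By (4.11), such an error contributes $O(\lambda^{-2})$ to (4.10).

**Step 3. The background image has little effect.** Suppose $\bar U\ne0$. By finite propagation speed, $U_0=\bar U$ is constant on $B_{\lambda-1}$. Outside this ball $h=O(\lambda^{-1})$, so (4.7) gives $|a_s|\le\lambda^{-1/2}a$ there.

Since $L\lambda^{-1/2}\le1$, estimate (2.6) gives $\int e^{-|y-x|}a|\nabla U_0|^2dy\le CT^{-2}$ for every $x$. Hence

$$\|\mathcal F[U_0]\|_{C^m}=O(\omega^{-2}T^{-1})=O(\lambda^{-2}).$$

**Step 4. The waves $U_1$ and $U_2$ hardly move.** For $i=1,2$ we have $|\partial^\alpha f_i|\le CA_i\rho^{-|\alpha|}$, where $A_1=\rho^{-1}$ and $A_2=\omega^2\lambda^{N-1}$. Both amplitudes are at most $T^{-4}$.

Put $w_0=f_i$ and solve successively, with zero initial data,

$$(\partial_s^2+\tilde\nu\partial_s)w_{j+1}=\omega^{-2}\operatorname{div}(a\nabla w_j),\qquad 0\le j<n.$$

Each $w_j$ is supported in $\operatorname{supp}f_i$. Each step gains a factor $CL^2(\omega\rho)^{-2}\le C\lambda^{-2}$, so

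$$|\partial^\alpha w_j|\le CA_i\lambda^{-2j}\rho^{-|\alpha|}\qquad(|\alpha|\le m-2j).$$

The sum $w_0+\dots+w_n$ has residual $O(A_i\lambda^{-2n})$, so (4.12) applies. Consequently

$$\|U_1\|_{L^1}=O(\rho^{-1}),\quad\|U_2-f_2\|_{L^1}=O(\lambda^{-2}\omega^2\rho+1),\quad\|U_1\|+\|U_2\|=O(T^{-3}).\tag{4.13}$$

By (4.11), both $\mathcal F[U_1]$ and $\mathcal F[U_2-f_2]$ are $O(\lambda^{-2})$ in $C^m$.

**Step 5. The wave $U_3$ stays at high frequency.** Let $b(s)+P(y,s)$ be the Taylor polynomial of degree $n$ of $y\mapsto a(y/\omega,s)$ at $y=0$. By (4.7)–(4.9), the coefficients of $P$ are $O(\lambda^{-1/2})$. For $|y|\le\omega$, the remainder and its gradient are $O(\lambda^{-n-1}(1+|y|)^{n+1})$.

On $\mathbf R^N$, let $v_0$ solve $\partial_s^2v_0=b\Delta v_0$ with data $(v,0)$. For $0\le j<n$, solve with zero data

$$\partial_s^2v_{j+1}-b\Delta v_{j+1}=\operatorname{div}(P\nabla v_j)-\tilde\nu\partial_sv_j.$$

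On the Fourier side, the left-hand side is Hill's operator (4.1) with $k=|\xi|$, and multiplication by $P$ is a differential operator. So every $\hat v_j$ is supported in $\{|\xi|\in I\}$. Duhamel's formula and Lemma 4.2 give, by induction on $j$,

$$\|\hat v_j(s)\|_{C^l}+\|\partial_s\hat v_j(s)\|_{C^l}\le C_{j,l}(L\lambda^{-1/2})^je^{(\mu+\iota)s}\qquad(l\ge0).\tag{4.14}$$

The same bound therefore holds for every Schwartz seminorm of $v_j$, $\partial_sv_j$ and $\Delta^{-n}v_j$.

Put $V=v_0+\dots+v_n$ and $w=T^3\theta(x)V(\omega x,s)$. The residual of $w$ has three sources: the term $v_n$, the Taylor remainder, and the derivatives of $\theta$. The last of these are supported where $|y|\ge\omega/2$. By (4.14), all three contributions are $O(\lambda^{-n/3}e^{(\mu+\iota)L})$. Thus

$$\|U_3-w\|=O(1).\tag{4.15}$$

To estimate $\mathcal F[w]$, integrate by parts once as in (4.11). Then write $V(\omega x)=\omega^{-2n}\Delta^n[(\Delta^{-n}V)(\omega x)]$ and integrate by parts $2n$ more times. By (4.8),

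$$\|\mathcal F[w]\|_{C^m}\le C\omega^{-2}\rho^{-1}(\omega\rho)^{-2n}e^{(\mu+\iota)L}.$$

With (4.6) and (4.15), this gives $\|\mathcal F[U_3]\|_{C^m}=O(\lambda^{-2})$.

**Step 6. Closing the bootstrap.** Only $\mathcal F[f_2]$ remains. We have $\|\nabla f_2\|_{L^1}=O(\omega^2)$. Replacing $\nabla^2G(x-y)$ by $\nabla^2G(x)$, and $a$ by the main term of (4.9), therefore costs $O(\lambda^{-1})$ in $C^m$.

That main term does not depend on the transverse variables, so the transverse derivatives of $f_2$ integrate to zero. Since $\tilde\nu Z_s=O(T)$, equation (4.10) becomes

$$Z_{ss}=-h(x)\int_{\mathbf R}g(ye_1+z(s))\,\varphi'(y)\,dy+O(\lambda^{-1})\quad\text{in }C^m(\mathbf R^N).\tag{4.16}$$

Evaluate at $x=0$. Since $h(0)=e_1$, the components $z_2,\dots,z_N$ are $O(L^2/\lambda)$. The integral in (4.16) is then $\Pi'(z_1)+O(L^2/\lambda)$, and so

$$z_1''+\Pi'(z_1)=O(L^2/\lambda).$$

Lemma 4.1 gives $z_1-\zeta=O(L^4/\lambda)$. Inserting this in (4.16), we obtain $(Z-\zeta h)_{ss}=O(L^4/\lambda)$ in $C^m$. Two integrations bound the left-hand side of (4.7) by $O(L^6/\lambda)$.

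For small $T$ this is less than $\frac12\lambda^{-1/2}$. By continuity and Lemma 2.3, the solution exists up to $s=L$, and all the estimates above hold on $[0,L]$.

**Step 7. Growth.** We have $\hat v_0(\xi,L)=c_{|\xi|}(L)\hat v(\xi)$. Lemma 4.2 and (4.14) give

$$\|\theta(\cdot/\omega)V(L)\|\ge\tfrac12e^{(\mu-\iota)L}\|v\|-C(L\lambda^{-1/2}+\omega^{-1})e^{(\mu+\iota)L}\ge\tfrac14e^{(\mu-\iota)L}\|v\|,$$

because $e^{2\iota L}=O(\lambda^{1/4})$. By (4.15), at $s=L$,

$$\|U_3\|\ge cT^3\omega^{-N/2}\lambda^{-1/8}T^{-K-8}-C\ge cT^{-K-3}.$$

On $B_2$ we have $U-\bar U=U_1+U_2+U_3$. Hence (4.13) gives $\|U-\bar U\|\ge cT^{-K-3}-CT^{-3}\ge T^{-K}$ at time $t=T$. ∎

**Theorem 4.4.** (Sharpness) *Let $0<\vartheta<1/2$, $K\ge1$ and $2\le r\le\infty$. There is $M_*=M_*(\vartheta,K,N,p,\eta)$ such that the following holds whenever $\Omega$ contains a ball of radius $2\sqrt\sigma$. Here $M_0$ and $M_1$ are given by (2.4).*

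*(a) If $M_0\ge M_*$, there is $u_0\in C_c^\infty(\Omega)$ with $\|u_0\|\le\delta$ whose solution exists up to $t=\tau M_0^{-2/3+\vartheta}$ and satisfies*

$$\|u(t)\|\ge M_0^K\,\delta.$$

*(b) If $M_1\ge M_*$, there is $u_0\in C_c^\infty(\Omega)$ with $\|u_0\|_{W^{1,r}}\le R$ whose solution exists up to $t=\tau M_1^{-1/2+\vartheta}$ and satisfies*

$$\|u(t)\|\ge\varepsilon^{1/2}\sigma^{(N+2)/4}M_1^K.$$

*Proof.* Let $x_0$ be the centre of the ball. Apply Proposition 4.3 with $\bar U=0$, with small $\kappa$, and with a sufficiently large exponent in place of $K$.

For (a), take $T=M_0^{-2/3+\vartheta}$ and $\rho=\lambda T$. Then $\|f\|\le T^{-(3+5\kappa)/2}\le M_0$.

For (b), take $T=M_1^{-1/2+\vartheta}$ and $\rho=1/\lambda$. Then $\|f\|_{W^{1,r}}\le CT^{-2-6\kappa}\le M_1$.

Undoing the scaling gives both claims. ∎

## 5. Regularization property and the limit of vanishing presmoothing.

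In this section $\varepsilon$ and $\eta$ are fixed. Let $T(\delta)$ be given by (1.2), with $C_1,C_2,\gamma>0$. Let $\sigma=\sigma_0\delta^\beta$, with $0<\sigma_0\le1$ and $\beta\ge0$.

For an exact image $\bar u$, let $E(\bar u,\delta)$ be the supremum of $\|u(t)-\bar u\|$ over all $u_0\in H^1$ with $\|u_0-\bar u\|\le\delta$, and over all $t\le T(\delta)$ in the interval of existence. Put

$$\beta_0=\frac{6\gamma+4}{N+5},\qquad\beta_1=\frac{4r\gamma}{2r+N}.$$

For fixed $R$, the rescaled stopping time $\widehat T=T(\delta)/\tau$ satisfies

$$\widehat T\asymp\delta^{\gamma-\beta/2},\qquad M_0\widehat T^{3/2}\asymp\delta^{\frac{N+5}4(\beta_0-\beta)},\qquad M_1\widehat T^2\asymp\delta^{\frac{2r+N}{2r}(\beta_1-\beta)}.\tag{5.1}$$

To place the example on a given image $\bar u\in W^{1,\infty}(\Omega)$, we flatten the image near $x_0$. Suppose that $\sigma\to0$ and $T\asymp\sigma^{c_1}$, where $0<\kappa c_1<1/2$. Then $B_{2\lambda}\subset D$ for small $\sigma$. The function

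$$\bar U^\flat=\bar U-\theta\Big(\frac{x}{2\lambda}\Big)\big(\bar U-\bar U(0)\big)$$

has bounded gradient and size $O(\sigma^{-1/2})$. It therefore satisfies (4.2) for large $K$. The difference $\bar U^\flat-\bar U$ is supported in $B_{2\lambda}$ and is $O(\lambda)$. If $\bar u$ is smooth, it is $O(\lambda)$ in $C^3$ as well.

Apply Proposition 4.3 to $\bar U^\flat$, and put $F=f+\bar U^\flat-\bar U$. For large $K$, the datum $\bar U+F$ gives

$$\|u(\tau T)-\bar u\|\ge\tfrac12\varepsilon^{1/2}\sigma^{(N+2)/4}T^{-K}.\tag{5.2}$$

**Theorem 5.1.** (A priori rule for a given image) *Let $\bar u\in W^{1,\infty}(\Omega)$ and $\gamma\ge2/(N+2)$.*

*(a) If $\beta<\beta_0$, then for small $\delta$ all the solutions concerned exist up to $T(\delta)$, and $E(\bar u,\delta)=O(\delta^{\min(1,\gamma)})$.*

*(b) If $\beta>\beta_0$, then for every $K$ we have $E(\bar u,\delta)\ge\delta^{-K}$ for all small $\delta$. If also $\beta<2\gamma$, such an error occurs at the stopping time $T(\delta)$ itself.*

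*Proof.* The assumption on $\gamma$ gives $4/(N+2)\le\beta_0\le2\gamma$.

(a) We have $d=O(\log(1/\delta))$. By (5.1), $\widehat T\to0$ and $dM_0\widehat T^{3/2}\to0$. Apply Theorem 3.2 with $r=\infty$.

(b) Now $M_0$ is comparable to a negative power of $\delta$. Take $T=\widehat T$ if $\beta<2\gamma$, and $T=M_0^{-1/3}$ otherwise. In both cases $T$ is comparable to a positive power of $\delta$, and $T\le\widehat T$ for small $\delta$. Also, $M_0T^{3/2}$ is comparable to a negative power of $\delta$.

With $\rho=\lambda T$ and small $\kappa$, we get

$$\|F\|\le C\lambda^{5/2}T^{-3/2}\le M_0.$$

So the perturbation is admissible noise. The claim follows from (5.2), in which the exponent can be taken arbitrarily large. ∎

For $\gamma=1$, the critical variance is $\delta^{10/7}$ in two dimensions and $\delta^{5/4}$ in three. It does not depend on $p\in[1,2)$, on the damping, or on the Lipschitz image.

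**Theorem 5.2.** (A priori rule on a Sobolev ball) *Let $2\le r<\infty$, $R>0$ and $\gamma>0$. Let $E(\delta)$ be the supremum of $E(\bar u,\delta)$ over $\|\bar u\|_{W^{1,r}}\le R$.*

*(a) If $\beta<\min(\beta_0,\beta_1)$, then for small $\delta$ all the solutions concerned exist up to $T(\delta)$, and $E(\delta)=O(\delta^{\min(1,\gamma)})$.*

*(b) If $\beta>\min(\beta_0,\beta_1)$, then for every $K$ we have $E(\delta)\ge\delta^{-K}$ for all small $\delta$.*

*Proof.* Since $\beta_1<2\gamma$, part (a) follows from (5.1) and Theorem 3.2.

If $\beta>\beta_1$, then $M_1$ is comparable to a negative power of $\delta$, and $M_1^{-1/2+\vartheta}\le\widehat T$ for small $\vartheta$ and $\delta$. Use Theorem 4.4(b) with $\bar u=u_0$.

If $\beta_0<\beta\le\beta_1$, then $\widehat T\to0$. By (5.1), $M_0$ is comparable to a negative power of $\delta$, and $M_0^{-2/3+\vartheta}\le\widehat T$ for small $\vartheta$ and $\delta$. Use Theorem 4.4(a) with $\bar u=0$. ∎

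We finally keep the datum fixed and let only $\sigma$ vary. Denote the solution by $u_\sigma$.

**Theorem 5.3.** (Generic divergence) *Let $X=H^s(\Omega)$ with $1\le s<1+N/2$, or $X=W^{1,r}(\Omega)$ with $2\le r<\infty$. Let $\sigma_j\to0$. For every $u_0$ in a dense $G_\delta$ subset of $X$, there are indices $j_n\to\infty$ and times $t_n\to0$, within the intervals of existence, such that*

$$\|u_{\sigma_{j_n}}(t_n)\|>\sigma_{j_n}^{-n}.$$

*Proof.* Let $O_n$ be the set of data for which $\|u_{\sigma_j}(t)\|>\sigma_j^{-n}$ for some $j\ge n$ and some $t<1/n$ in the interval of existence. By Lemma 2.3, $O_n$ is open in $X$. By Baire's theorem, it suffices to approximate each $\bar u\in C^\infty(\overline\Omega)$ by elements of $O_n$.

Put $c_X=(1+N/2-s)/2$ in the first case, and $c_X=N/(2r)$ in the second. Use the construction leading to (5.2) with

$$T=\sigma^{c_X/7},\qquad\kappa=\tfrac12,\qquad\rho=T^{1/2}.$$

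Then $F$ is supported in $B_{2\lambda}$, and $\|F\|_{C^3}\le CT^{-5}$. In the original variables the perturbation satisfies

$$\Big\|\sqrt{\varepsilon\sigma}\,F\Big(\frac{\cdot-x_0}{\sqrt\sigma}\Big)\Big\|_X\le C\sigma^{c_X}T^{-6}=C\sigma^{c_X/7}\longrightarrow0.$$

Choose $K$ large in terms of $n$. By (5.2), the perturbed datum lies in $O_n$ for $\sigma=\sigma_j$ and all large $j$. ∎

**Remark 5.4.** The divergence needs both inertia and presmoothing. The first order flow with the same diffusivity does not increase the $L^2$ norm. For the second order flow without presmoothing, every solution that obeys the energy inequality satisfies

$$\|u(t)-u_0\|\le t\Big(\frac2p\int_\Omega(\varepsilon+|\nabla u_0|^2)^{p/2}\Big)^{1/2}.$$

For the data of Theorem 5.3, by contrast, the family $u_\sigma$ converges in $L^\infty(0,T;L^2)$ for no $T>0$. Taking $r>N$, we see that such data lie arbitrarily close to every continuous image in the uniform norm.

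## 6. Conclusion.

For $1\le p<2$ and large rescaled data, we have found the stability time of the damped flow up to an arbitrarily small power, including its dependence on $\varepsilon$ and $\sigma$. The variance $\sigma$ turns out to be a regularization parameter that must be matched to the noise level. No fixed damping removes this restriction.

The critical values of $\beta$ are not covered, and neither is the space $H^2$ in two dimensions in Theorem 5.3. The examples use specially designed perturbations, so they do not describe random noise. They show that polynomial a priori bounds fail, and make no claim that the solution ceases to exist.
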